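\documentclass[journal,compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\OPT}{\mathrm{OPT}_{\mathrm{LP}}}
\newcommand{\REW}{\mathrm{REW}}
\newcommand{\UCB}{\mathrm{UCB}}
\newcommand{\LCB}{\mathrm{LCB}}
\newcommand{\rad}{\mathrm{rad}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\bv}[1]{\boldsymbol{#1}}
\newcommand{\bl}{\boldsymbol{\lambda}}
\newcommand{\zc}{\boldsymbol{z}^{\mathrm{conf}}_t}

\begin{document}

\title{A Short Analysis of Online LLM Selection via Constrained Bandits with Time-Varying Demand}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{
\begin{abstract}
Choosing among large language models (LLMs) under a hard budget, a soft service target and fluctuating demand is a bandit problem with packing and covering constraints. Huang, Liu and Xu proposed the algorithm COPAC-UCB for this problem and sketched bounds on its regret and covering violation. We give a short, complete analysis of the unmodified algorithm, in which both guarantees come from one gradient-descent inequality with a clipped potential. Their regret theorem is false with a universal constant, so we prove it in corrected form. Under Slater's condition, we obtain the stated bound with the stated probability, and the constant is inversely proportional to the Slater margin. On all other feasible instances, a Hoffman constant replaces the margin and the $T^{3/4}$ term gains a factor $\sqrt{K\log(1/\delta)}$. Two-armed examples show that neither correction can be omitted. The violation bound does not depend on any margin.
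\end{abstract}}

\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}
\IEEEPARstart{A}{n} inference service that hosts several LLMs must decide which one to run in each time slot. It has to learn their accuracy, cost and latency while staying within a budget and meeting a service target, and it knows its total workload only through forecasts. Huang, Liu and Xu~\cite{HLX} model this as a constrained bandit problem. Their algorithm, COPAC-UCB, picks the model with the best optimistic Lagrangian score and updates resource prices by online gradient descent (OGD). Their main theorem bounds the regret by a learning term, a forecast term and $MT^{3/4}$, where $T$ is the horizon and $M$ bounds the gradients. A second theorem bounds the covering violation. Both come with proof sketches.

A first challenge for a complete proof is the step size. The prices range over a set of radius $T^{1/4}$ and the step is $2/(M\sqrt t)$. For these parameters the textbook OGD bound is $O(MT)$, whereas \cite[Lemma~3]{HLX} uses $O(MT^{3/4})$.

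A second challenge is that forecast errors are multiplied by the norm of the price vector. This factor can reach $T^{1/4}$. It is present in \cite[Lemma~4]{HLX} and absent from the final bound.

In this paper, we handle both challenges with one device. In the OGD analysis, we replace the squared distance by a potential that grows only linearly at long range. Prices then enter the proof through a clipped vector of bounded length, however large they become. Our contributions are as follows:
\begin{itemize}
\item We prove the regret and violation bounds (Theorems~\ref{thm:regret} and~\ref{thm:viol}) by applying one deterministic inequality twice. It replaces the residual lower bound, the budget decomposition and the separate covering computation of~\cite{HLX}. The stopping rule enters in a single short step. The only outside results used are two standard concentration inequalities.
\item We show that \cite[Theorem~1]{HLX} does not hold with a universal constant, for COPAC-UCB or for any algorithm that has sublinear violation under exact forecasts. The inverse margin in our bound is necessary (Proposition~\ref{prop:margin}).
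\item We assume only that the benchmark is feasible. When Slater's condition fails, our bound has one extra term, and we show that it cannot be deleted (Proposition~\ref{prop:degenerate}).
\end{itemize}

\section{Related Work}
\textbf{Bandits with Resource Constraints.}
Bandits with knapsacks were introduced in~\cite{BKS}, and optimistic algorithms for general convex constraints in~\cite{AD}. The confidence radius used here, and the summation of radii along a run, are standard~\cite{BDKS,BKS,AD}. We claim no novelty for Lemma~\ref{lem:conf}. Slivkins et al.~\cite{SZSF} treat packing and covering constraints under stationary demand, with rates $\widetilde O(\sqrt T)$ under Slater's condition and $\widetilde O(T^{3/4})$ in general. As is usual in that line of work, we bound a violation by comparing with a large price on one resource.

\textbf{Demand Predictions.}
The closest predecessor of~\cite{HLX} is the work of Lyu and Cheung~\cite{LC}. The demand model, the forecast-scaled score and the form of the forecast term appear there. They consider packing constraints only and keep prices in the unit simplex, so neither challenge above arises. We know of no earlier complete analysis of COPAC-UCB. Proposition~\ref{prop:margin} uses two instances with a common first half, in the spirit of the lower bounds of~\cite{ISSS,LC}.

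\textbf{Control of Dual Variables.}
It is well known that Slater's condition pushes large prices back toward the origin; see~\cite{YNW,BCC}. Wei, Yu and Neely~\cite{WYN} obtain such a drift from an error bound for the dual function. These papers use the drift to show that prices stay bounded, which can fail here when forecasts are poor. We use the same drift without bounding the prices, by running Zinkevich's argument~\cite{Z} on Huber's function~\cite{Huber} of a distance. The error bound we need is a special case of Hoffman's~\cite{Hoffman}.

\section{System Model}
We use the model of~\cite{HLX}. There are $T$ rounds, a set $\mathcal A$ of $K$ arms (the LLMs), and $d$ resources. In round $t$ the learner picks an arm $a_t$. It then observes the demand $q_t\in[0,\bar q]$, a per-task reward $r_t(a_t)\in[0,1]$, and per-task consumptions $z_t^{(i)}(a_t)\in[0,1]$ for $i\in[d]$. Token cost is a typical resource to be limited, and the indicator of meeting a deadline is a typical resource to be accumulated.

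The outcome vectors of arm $a$ are i.i.d.\ across rounds, with unknown means $r(a)$ and $z^{(i)}(a)$. The demands are fixed in advance and unknown, with total $Q=\sum_{t=1}^Tq_t>0$. Random demands independent of the outcomes are covered by conditioning.

\section{Bandit Formulation with General Constraints}
\textbf{Constraint Structure.}
Each resource is of packing type ($s_i=1$) or covering type ($s_i=-1$), with threshold $B>0$. Let $\tau$ be the first round in which the total consumption of some packing resource exceeds $B$, or $T+1$ if there is none. Service ends at $\tau$. Throughout, $\sum_t$ runs over $1\le t<\tau$. Put
\[
\REW=\sum_tq_tr_t(a_t),\qquad Z_i=\sum_tq_tz_t^{(i)}(a_t),\qquad Q_{\tau-1}=\sum_tq_t .
\]

\textbf{Benchmark.}
Define the \emph{slack vector} $\bv y(a)$ of an arm by $[\bv y(a)]_i=s_i\big(1-\frac QBz^{(i)}(a)\big)$. The benchmark of~\cite{HLX} is the following linear program over distributions $\bv u$ on $\mathcal A$:
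\[
\OPT=\max\Big\{Q\sum_au_ar(a)\ :\ \sum_au_a\bv y(a)\ge\bv 0\Big\}.
\]
As in~\cite{HLX}, it is assumed to have a solution $\bv u^*$. In particular, $B\le Q$ if there is a covering resource. Write $\rho=\OPT/Q\in[0,1]$. The regret is $\OPT-\REW$, and the violation of a covering resource is $V_i=[B-Z_i]_+$.

\textbf{Constraint Margin.}
Let $\Lambda=T^{1/4}$ and $\mathcal S=\{\bl\ge\bv 0:\|\bl\|_1\le\Lambda\}$. Unmarked norms and distances are Euclidean. Set
\[
\sigma(\bl)=\max_a\bl^\top\bv y(a),\qquad \mathcal C=\{\bl\in\mathcal S:\sigma(\bl)=0\}.
\]
Feasibility gives $\sigma\ge0$ on $\mathcal S$, so $\mathcal C$ is a closed convex set containing $\bv 0$. The \emph{margin} $\gamma$ is the largest number in $(0,1]$ such that
\begin{equation}\label{eq:margin}
\sigma(\bl)\ge\gamma\,\dist(\bl,\mathcal C)\qquad\text{for all }\bl\in\mathcal S.
\end{equation}
It always exists. Indeed, $\mathcal S$ is a union of $K$ polytopes on which $\sigma$ is linear. Since the distance is convex, it suffices to check \eqref{eq:margin} at their finitely many vertices, and each vertex has $\sigma>0$ or lies in $\mathcal C$. By scaling, $\gamma$ depends only on the slack vectors and not on $\Lambda$.

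Let $\chi=0$ if $\mathcal C=\{\bv 0\}$, and $\chi=1$ otherwise. \emph{Slater's condition} with margin $\zeta\in(0,1]$ asks for a mixture of arms with slack at least $\zeta$ in every coordinate. It gives $\sigma(\bl)\ge\zeta\|\bl\|_1$, hence $\chi=0$ and $\gamma\ge\zeta$. If all resources are of packing type and $\mathcal A$ contains a null arm, then $\chi=0$ and $\gamma=1$. The algorithm knows none of these quantities.

\section{Algorithm Design}
We recall COPAC-UCB~\cite{HLX}. Fix $\delta\in(0,1)$ and put
\[
L=\log(1/\delta),\qquad H=\bar qKL^2 .
\]
Constants hidden in $O(\cdot)$ depend only on $d$.

\subsection{Confidence Bound Estimation}
Let $N_t(a)$ count the pulls of $a$ before round $t$, and let $\ell_t(a)=L/\max\{N_t(a),1\}$. An empirical mean $v$ of $N$ samples is given the radius
\[
\rad(v,N)=\sqrt{2vL/N}+4L/N .
\]
Its upper and lower confidence bounds are $v\pm\rad(v,N)$, truncated to $[0,1]$. For an unplayed arm they are $1$ and $0$. The algorithm uses upper bounds $\UCB_{r,t}(a)$ for the reward, lower bounds $\LCB^{(i)}_{c,t}(a)$ for packing resources, and upper bounds $\UCB^{(i)}_{c,t}(a)$ for covering resources.

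The next lemma treats these $d+1$ coordinates alike. For any one of them, let $X_t$ be the value observed in round $t$, $\mu(a)$ the mean, and $Y_t(a)$ the confidence bound in use. Let $A=\OPT$ for the reward and $A=B$ for a resource.

\begin{lemma}[Concentration]\label{lem:conf}
Suppose that $\log(3T)\le L\le\sqrt T$ and that $T$ exceeds a suitable constant $T_0(d)$. With probability at least $1-3KT\delta$, every coordinate satisfies the following.
\begin{enumerate}
\item[(a)] For all $a$ and $t$, the mean $\mu(a)$ lies between its confidence bounds, and
$|Y_t(a)-\mu(a)|\le O\big(\sqrt{\mu(a)\ell_t(a)}+\ell_t(a)\big)$.
\item[(b)] If $\max\{H,\sum_tq_tX_t\}\le A$, then $\big|\sum_tq_t(Y_t(a_t)-X_t)\big|\le O(\sqrt{HA})$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $\mathrm{kl}$ denote binary relative entropy. By \cite[Eq.~(5)]{G}, the running averages $\hat\mu_N$ of i.i.d.\ variables in $[0,1]$ with mean $\mu$ satisfy $\mathrm{kl}(\hat\mu_N,\mu)\le L/N$ for all $N\le T$, except with probability $2e\lceil L\log T\rceil\delta$. Write $\ell=L/N$, $D=|\hat\mu_N-\mu|$ and $v=\min\{\hat\mu_N,\mu\}$. Since $\partial_x^2\,\mathrm{kl}(x,\mu)\ge1/x$, Taylor's theorem gives $D^2\le2\ell(v+D)$. Hence
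\[
D\le\sqrt{2v\ell}+2\ell\le\rad(\hat\mu_N,N).
\]
This also gives $\hat\mu_N\le2\mu+3\ell$, so the radius is $O(\sqrt{\mu\ell}+\ell)$. For unplayed arms the claim holds because $L\ge1$.

(b) Assume $H\le A$. Put $\beta=\frac12\sqrt{H/A}$ and $m=\sum_tq_t\mu(a_t)$. Since $e^{\pm\beta x}\le1+(\pm\beta+\beta^2)x$ on $[0,1]$, both processes
\[
\exp\Big(\frac1{\bar q}\sum_{t=1}^nq_t\big[\pm\beta(X_t-\mu(a_t))-\beta^2\mu(a_t)\big]\Big),
\]
stopped at $\tau$, are supermartingales in $n$. By Ville's inequality, a nonnegative supermartingale started at $1$ ever reaches $1/\delta$ with probability at most $\delta$. So, except with probability $2\delta$,
\[
\Big|\sum_tq_tX_t-m\Big|\le\beta m+\bar qL/\beta\le\beta m+2\sqrt{HA}.
\]
If $\sum_tq_tX_t\le A$, this forces $m\le6A$, and the right side is then at most $5\sqrt{HA}$. Also $\sum_tq_t\ell_t(a_t)\le\bar qKL(2+\log T)\le2H$. Part (a) and Cauchy--Schwarz now give
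\[
\sum_tq_t|Y_t(a_t)-\mu(a_t)|\le O(\sqrt{mH}+H)\le O(\sqrt{HA}).
\]

The total failure probability is at most $(d+1)(2eK\lceil\sqrt T\log T\rceil+2)\delta$. This is at most $3KT\delta$ for $T>T_0(d)$.
\end{proof}

\subsection{Prediction of Task Demands}
Before round $t$, a black-box predictor supplies an estimate $\hat Q_t$ of $Q$, with error $\varepsilon_t=|\hat Q_t-Q|$. Two conventions of~\cite{LC} are implicit in~\cite{HLX}, and we adopt them: $0\le\hat Q_t\le\bar qT$, and $b=B/T$. Let $M=\bar q+\bar q^2/b$.

\subsection{Algorithm Description}
The vector $\zc(a)$ has entries $\LCB^{(i)}_{c,t}(a)$ for packing resources and $-\UCB^{(i)}_{c,t}(a)$ for covering resources. Starting from $\bl_1=\bv 1/d$, and with $\eta_t=2/(M\sqrt t)$, the algorithm repeats the following until service ends:
\begin{align}
a_t&\in\arg\max_a\Big\{\UCB_{r,t}(a)-\frac{\hat Q_t}B\bl_t^\top\zc(a)\Big\},\label{eq:select}\\
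\bl_{t+1}&=\Pi_{\mathcal S}(\bl_t-\eta_tq_t\bv g_t),\qquad \bv g_t=\bv s-\frac{\hat Q_t}B\zc(a_t).\label{eq:update}
\end{align}
Here $\Pi_{\mathcal S}$ is Euclidean projection, and $B$ is the initial threshold, as in the analysis of~\cite{HLX}. Note that $\|q_t\bv g_t\|_\infty\le M$.

\section{Main Results}
Abbreviate
\[
G=\OPT\sqrt{H/B}+\sqrt{H\,\OPT},\qquad
W=\Big(\frac1Q+\frac1B\Big)\sum_tq_t\varepsilon_t+MT^{3/4}.
\]
In this notation, \cite[Theorem~1]{HLX} asserts regret $O(G+W)$ with probability $1-3KT\delta$. For the analysis, put
\[
U_t=\UCB_{r,t}(a_t),\qquad \kappa_t=\frac{\hat Q_t}Q,\qquad
\bv y_t(a)=\bv s-\frac QB\zc(a),\qquad \bv h_t=\kappa_t\bv y_t(a_t).
\]
Thus $\bv y_t(a)$ is the estimated slack, and $\bv h_t=\bv g_t+(\kappa_t-1)\bv s$. We prove two lemmas and then deduce both theorems.

\begin{lemma}[Clipped OGD Bound]\label{lem:ogd}
Let $\mathcal D\subseteq\mathcal S$ be nonempty, closed and convex, and let $R\ge1$. Let $\bv c_t$ be the point of $\mathcal D$ nearest to $\bl_t$, and set
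\[
\theta_t=\min\{1,R/\|\bl_t-\bv c_t\|\},\qquad \bv w_t=\theta_t(\bl_t-\bv c_t),
\]
with $R/0=\infty$. Then $\sum_tq_t\bv w_t^\top\bv h_t\le O(RW)$ on every sample path.
\end{lemma}
\begin{proof}
Let $x_t=\|\bl_t-\bv c_t\|^2$. Projection onto $\mathcal S$ does not increase the distance to $\bv c_t$, so
\[
x_{t+1}\le\|\bl_{t+1}-\bv c_t\|^2\le x_t-2\eta_tq_t(\bl_t-\bv c_t)^\top\bv g_t+\eta_t^2dM^2 .
\]
Define $\phi$ by $\phi(0)=0$ and $\phi'(x)=\frac12\min\{1,R/\sqrt x\}$. It is concave and $\phi'(x_t)=\theta_t/2$. Therefore
\[
\phi(x_{t+1})-\phi(x_t)\le\tfrac12\theta_t(x_{t+1}-x_t)\le-\eta_tq_t\bv w_t^\top\bv g_t+\tfrac12\eta_t^2dM^2 .
\]
Divide by $\eta_t$ and sum by parts. Since $0\le\phi(x_t)\le R\sqrt{x_t}\le2R\Lambda$ and $1/\eta_t$ increases,
\[
\sum_tq_t\bv w_t^\top\bv g_t\le\frac{2R\Lambda}{\eta_T}+\frac{dM^2}2\sum_t\eta_t\le RMT^{3/4}+2dM\sqrt T .
\]
As $\|\bv w_t\|\le R$, replacing $\bv g_t$ by $\bv h_t$ adds at most $\sqrt dR\sum_tq_t\varepsilon_t/Q$.
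\end{proof}

\begin{lemma}[Slack, Unserved Demand and Optimistic Reward]\label{lem:main}
On the event of Lemma~\ref{lem:conf},
\begin{align}
\sum_tq_t[\bv y_t(a_t)]_i&\ge-O(W)\qquad\text{for all }i\in[d],\label{eq:slack}\\
Q-Q_{\tau-1}&\le O\big(W+Q\sqrt{H/B}\big),\label{eq:stop}\\
\sum_tq_t(\rho-U_t)&\le O\big(W/\gamma+\chi\sqrt{KL}\,MT^{3/4}\big).\label{eq:reward}
\end{align}
\end{lemma}
\begin{proof}
Rule \eqref{eq:select} maximizes $\UCB_{r,t}(a)+\kappa_t\bl_t^\top\bv y_t(a)$. By Lemma~\ref{lem:conf}(a), $\UCB_{r,t}(a)\ge r(a)$ and $\bv y_t(a)\ge\bv y(a)$. Hence
\begin{equation}\label{eq:key}
U_t+\bl_t^\top\bv h_t\ \ge\ \max_a\{r(a)+\kappa_t\bl_t^\top\bv y(a)\}\ \ge\ \max\{\rho,\ \kappa_t\sigma(\bl_t)\}.
\end{equation}
The bound $\rho$ comes from averaging over $\bv u^*$, and the other from $r(a)\ge0$.

\emph{Slack.} Apply Lemma~\ref{lem:ogd} with $\mathcal D=\{\Lambda\bv e_i\}$ and $R=2\Lambda$, so that $\bv w_t=\bl_t-\Lambda\bv e_i$. By \eqref{eq:key}, $\bl_t^\top\bv h_t\ge-1$. Dividing by $\Lambda$ gives
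\[
\sum_tq_t[\bv h_t]_i\ge-Q/\Lambda-O(W).
\]
This proves \eqref{eq:slack}, because $Q/\Lambda\le MT^{3/4}$ and $\|\bv h_t-\bv y_t(a_t)\|_\infty\le(\frac1Q+\frac1B)\varepsilon_t$.

\emph{Unserved demand.} Bound \eqref{eq:stop} is trivial if $\tau=T+1$ or $H>B$. Otherwise some packing resource $j$ has $B-\bar q<Z_j\le B$, and $\bar q\le\sqrt{HB}$. By \eqref{eq:slack} and Lemma~\ref{lem:conf}(b),
\[
Q_{\tau-1}\ge\frac QB\sum_tq_t\LCB^{(j)}_{c,t}(a_t)-O(W)\ge\frac QB\big(B-O(\sqrt{HB})\big)-O(W).
\]

\emph{Optimistic reward.} Apply Lemma~\ref{lem:ogd} with $\mathcal D=\mathcal C$ and $R=1/\gamma$. Let
\[
\xi_t=\kappa_t\bv c_t^\top(\bv y_t(a_t)-\bv y(a_t))\ge0 .
\]
Since $\bv c_t^\top\bv y(a_t)\le\sigma(\bv c_t)=0$, we have $\bv c_t^\top\bv h_t\le\xi_t$. So \eqref{eq:key} and \eqref{eq:margin} give
\[
U_t+\xi_t+(\bl_t-\bv c_t)^\top\bv h_t\ge\max\{\rho,\ \kappa_t\gamma\|\bl_t-\bv c_t\|\}.
\]
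Multiply by $\theta_t$. The right side becomes at least $\rho$ if $\theta_t=1$, and at least $\kappa_t\ge1-\varepsilon_t/Q$ if $\theta_t<1$. As $U_t+\xi_t\ge0$ and $\rho\le1$, in both cases
\[
\rho-U_t\le\bv w_t^\top\bv h_t+\varepsilon_t/Q+\xi_t .
\]
Summing with weights $q_t$ bounds the left side of \eqref{eq:reward} by $O(W/\gamma)+\sum_tq_t\xi_t$.

If $\chi=0$, then $\bv c_t=\bv 0$ and $\xi_t=0$. In general, the errors in Lemma~\ref{lem:conf}(a) are at most $1$, and so they are $O(\sqrt{\ell_t(a)})$. With $q_t\hat Q_t/B\le M$ and $\|\bv c_t\|_1\le\Lambda$, this gives $q_t\xi_t\le O(M\Lambda\sqrt{\ell_t(a_t)})$. An arm pulled $n$ times contributes at most $3\sqrt{Ln}$ to $\sum_t\sqrt{\ell_t(a_t)}$, so this sum is at most $3\sqrt{KLT}$. This proves \eqref{eq:reward}.
\end{proof}

\begin{theorem}[High-Probability Regret Bound]\label{thm:regret}
On every feasible instance, with probability at least $1-3KT\delta$, COPAC-UCB satisfies
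\begin{align*}
\OPT-\REW\le O\bigg(&\log\Big(\frac1\delta\Big)\Big(\OPT\sqrt{\frac{\bar qK}B}+\sqrt{\bar qK\,\OPT}\Big)\\
&+\frac1\gamma\Big[\Big(\frac1Q+\frac1B\Big)\sum_{t=1}^{\tau-1}q_t\varepsilon_t+MT^{3/4}\Big]+\chi\sqrt{KL}\,MT^{3/4}\bigg).
\end{align*}
In particular, under Slater's condition with margin $\zeta$, the bound of \cite[Theorem~1]{HLX} holds with constant $O(1/\zeta)$.
\end{theorem}
\begin{proof}
We may assume the hypotheses of Lemma~\ref{lem:conf}. Indeed, if $L<\log(3T)$, the claim is vacuous. If $L>\sqrt T$, then $H\ge Q$, and if $T\le T_0(d)$, then $Q\le O(W)$. In these two cases the claim follows because the regret is at most $\OPT\le Q$.

Work on the event of Lemma~\ref{lem:conf}. If $\max\{H,\REW\}>\OPT$, the regret is at most $\sqrt{H\,\OPT}$. Otherwise write
\[
\OPT-\REW=\rho(Q-Q_{\tau-1})+\sum_tq_t(\rho-U_t)+\sum_tq_t(U_t-r_t(a_t)),
\]
and bound the three terms by \eqref{eq:stop}, \eqref{eq:reward} and Lemma~\ref{lem:conf}(b).
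\end{proof}

\begin{theorem}[High-Probability Violation Bound]\label{thm:viol}
On every feasible instance, with probability at least $1-3KT\delta$, all covering resources satisfy
\[
V_i\le O\Big(\frac BQW+L\sqrt{\bar qKB}\Big).
\]
\end{theorem}
\begin{proof}
Since $V_i\le B\le Q$, the same reductions let us work on the event of Lemma~\ref{lem:conf} and assume $\max\{H,Z_i\}\le B$. By \eqref{eq:slack} and \eqref{eq:stop},
\[
\sum_tq_t\UCB^{(i)}_{c,t}(a_t)\ge\frac BQ\big(Q_{\tau-1}-O(W)\big)\ge B-O\Big(\frac BQW+\sqrt{HB}\Big).
\]
By Lemma~\ref{lem:conf}(b), the left side is at most $Z_i+O(\sqrt{HB})$.
\end{proof}

\textbf{Remark:} The bound in \cite[Theorem~2]{HLX} is
$O\big(T^{-1/4}Q+MT^{3/4}+\frac1B\sum_tq_t\varepsilon_t+\frac QB\sqrt T\big)$,
which suppresses the dependence on $K$ and $\delta$. Theorem~\ref{thm:viol} implies it, because $B\le Q\le\bar qT$ gives
\[
\frac BQW\le\frac2B\sum_tq_t\varepsilon_t+MT^{3/4},\qquad L\sqrt{\bar qKB}\le L\sqrt K\,M\sqrt T .
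\]
When $L\sqrt K\le T^{1/4}$, the implied constant depends only on $d$.

\section{Hard Instances}
We now show that the regret bound $O(G+W)$ needs both corrections. These examples are not used in the proofs above. All their outcomes are deterministic, with $K=2$ and $\bar q=1$.

\subsection{Instances with a Small Margin}
\begin{proposition}\label{prop:margin}
Fix $\alpha\in(0,1/3]$ and let $\delta=T^{-2}$. For all large even $T$ there are two feasible instances with $d=2$ and $M\le3$ such that:
\begin{itemize}
\item the first has exact forecasts, and the second has $\chi=0$ and $\gamma=\alpha/(1-\alpha)$;
\item any algorithm whose violation on the first is at most $\alpha T/4$ with probability $p$ has regret at least $(G+W)/(12\gamma)$ on the second with probability at least $p$.
\end{itemize}
\end{proposition}
\begin{proof}
There is one covering resource and one packing resource, which is never consumed. Arm~1 has reward $1$ and coverage $1-\alpha$. Arm~2 has reward $0$ and coverage $1$. Let $B=(1-\alpha)T$, let the predictor always output $B$, and let $q_t=1$ for $t\le T/2$. For $t>T/2$, let $q_t=1-2\alpha$ in the first instance and $q_t=1$ in the second. The number $N$ of pulls of arm~1 in the first half has the same law in both.

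In the first instance $Q=B$. So the forecasts are exact, arm~2 is feasible, and the violation is at least $\alpha N$. Hence $N\le T/4$ with probability at least $p$.

In the second instance $Q=T$ and $\sigma(\bl)=\lambda_{\rm pack}+\frac\alpha{1-\alpha}\lambda_{\rm cov}$, which gives $\chi$ and $\gamma$. Arm~1 is feasible, so $\OPT=T$ and the regret is at least $T/2-N$. Since $\varepsilon_t=\alpha T$, we have $G+W\le\frac52\alpha T+o(T)\le3\gamma T$. So when $N\le T/4$, the regret is at least $T/4\ge(G+W)/(12\gamma)$.
\end{proof}

By Theorem~\ref{thm:viol}, COPAC-UCB meets the hypothesis with $p\ge1-6/T$ for large $T$. Since $\alpha$ can be arbitrarily small, \cite[Theorem~1]{HLX} fails for every universal constant. For integer $1/\alpha$, multiplying the demands and $B$ by $1/\alpha$ gives the same conclusion with integer demands.

\subsection{Instances without Slack}
\begin{proposition}\label{prop:degenerate}
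There are two families of instances with $d=\gamma=\chi=1$ and $T\to\infty$ on which COPAC-UCB behaves as follows.
\begin{enumerate}
\item[(i)] With $\delta=T^{-2}$ and $M=3$, the regret is at least $\sqrt L\,T^{3/4}/8$, while $G+W=O(T^{3/4})$.
\item[(ii)] With the arms and $B/Q$ independent of $T$, the regret is at least $T^{0.9}/8$, while $G+W=O(T^{0.85})$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $T$ be a large tenth power. Take $(n,L)=(T,2\log T)$ for (i), and $(n,L)=(T^{0.9},T^{0.4})$ for (ii). Let $q_t=1$ for $t\le n$ and $q_t=0$ afterwards. Let $B=n/2$, so that $M=1+2T/n$. The only resource is of covering type, and both arms have coverage $1/2$. Hence $\sigma\equiv0$ and $\gamma=\chi=1$. Arms 1 and 2 have rewards $1$ and $1-\Delta$, where $\Delta=\Lambda\sqrt{L/n}\le1$. In (ii), $\Delta=1$.

Let $t_0=\lceil M^2\sqrt T\rceil=o(n)$. The forecast is $n/4$ for $t\le t_0$ and exact afterwards. Then $G+W=O(L\sqrt n+t_0+MT^{3/4})$, which gives both upper bounds.

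For $t\le t_0$ we have $g_t\le-1/2$, and $\sum_{t\le t_0}\eta_t/2\ge\sqrt{t_0}/M\ge\Lambda$. So $\lambda_{t_0+1}=\Lambda$. An arm pulled $N$ times has covering bound $\frac12+\omega(N)$, where $\omega(N)=\min\{\frac12,\rad(\frac12,N)\}$ and $\omega(0)=\frac12$. For $t>t_0$ we thus have $g_t=2\omega(N_t(a_t))=O(\sqrt{\ell_t(a_t)})$. By Cauchy--Schwarz, the price falls in total by at most
\[
O\Big(\big(\textstyle\sum_t\eta_t^2\big)^{1/2}\big(\sum_t\ell_t(a_t)\big)^{1/2}\Big)=O(\sqrt L\log T)=o(\Lambda).
\]
Hence $\lambda_t\ge\Lambda/2$ for all $t>t_0$.

Suppose arm~2 is pulled at most $n/8$ times in the first $n$ rounds, and let $t\le n$ be the last of these rounds in which arm~1 is pulled. Then $N_t(1)\ge n/2$ and $t>t_0$. Since $L/n\to0$, the score \eqref{eq:select} of arm~2 exceeds that of arm~1 by at least
\[
2\lambda_t\big(\omega(n/8)-\omega(n/2)\big)-\Delta\ \ge\ \Lambda\sqrt{2L/n}-\Delta\ >\ 0,
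\]
a contradiction. So the regret is at least $\Delta n/8$, which gives both lower bounds.
\end{proof}

Part (i) shows that the last term of Theorem~\ref{thm:regret} has the right order in $L$ and $T$. Part (ii) shows that it cannot be absorbed into a constant depending on the arms and on $B/Q$. We do not claim that its dependence on $K$ is optimal, or that the term is needed when the arms, $B/Q$, $b$ and $\bar q$ are all held fixed.

\section{Conclusion}
We analyzed COPAC-UCB through one clipped OGD inequality. Applied at a vertex of the price set, it controls the constraints and the stopping time. Applied at the set of prices with no slack, it controls the reward. This yields the violation bound of~\cite{HLX} on every feasible instance. It yields their regret bound under Slater's condition, with a necessary dependence on the margin, and with one additional term otherwise.

\end{document}
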